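# HIDDEN MARKOV GENERATORS NEED log M TRAJECTORIES PER PARAMETER, UP TO NEARLY EXPONENTIAL HORIZONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a generator with $p$ shared parameters need $p\log M$ trajectories at horizon $M$, or is the logarithm an artifact of counting? We show that it is needed for ordinary time-homogeneous hidden Markov models, without prompts. With $S$ hidden states and $K$ tokens, learning the trajectory law to squared total variation error $\epsilon$ with confidence $1-\delta$ takes

$$\Theta\left(\frac{S(S+K)\log M+\log(1/\delta)}{\epsilon}\right)$$

trajectories. This holds for large $S$, small $\epsilon$ and $\delta$, and $Cb^2\le M\le 2^{S/b}$, where $b=\lceil\log_K S\rceil$. The same rate holds in squared Hellinger distance when $\epsilon\ge1/M$. In particular, for $K=S$ and $M=2^S$, the sample complexity is cubic in $S$, although the number of parameters is quadratic.

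The proof nests an operation that magnifies small parameter differences while keeping the chi-square divergence from a reference law fixed. For horizons in the above range that exceed a fixed polynomial in $S+K$, it also shows that identity testing costs as much as learning. A second construction shows that, for large $S$ and prompts of length $L\ge C\log^2S$, even final-token prediction needs $\Omega(S^2\log L/\epsilon)$ full traces. Together, these results show that the dimension factor in Dewasurendra's theorem for polynomial path models is attained by a classical family.

## 1 Introduction

A longer trajectory has two opposing effects on a learner. It carries more information about the shared parameters, and its law is more sensitive to errors in them. For independent, identically distributed tokens the effects cancel: $O(K/\epsilon)$ trajectories suffice at every horizon. Deterministic generators can also be learned from full traces at a horizon-free rate (Li, 2026).

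Dewasurendra (2026) gives a general bound for stochastic generators. If the next-token probabilities are rational functions of degree $D$ in $p$ parameters, then

$$O\left(\frac{p\log(2MD)\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)\tag{1}$$

trajectories suffice for squared Hellinger error $\epsilon$. The lower bound in that paper uses a single step, so it says nothing about the factor $\log(MD)$. One might expect this factor to disappear for natural models with finitely many states.

We show that it is necessary for hidden Markov models. These have about $p=S(S+K)$ parameters and satisfy (1) with $D=2M$. For large $S$, every learner needs order $p\log M/\epsilon$ trajectories, at horizons ranging from polylogarithmic to nearly exponential in $S$. The learner may be improper and computationally unbounded.

Such a bound needs a family with two properties that pull against each other. A typical parameter must be known to order $\log M$ bits before the trajectory law is determined. Yet one trajectory must reveal only a bounded amount of information about all the parameters together.

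We obtain both by alternating two operations. *Repetition* joins a geometric number of independent blocks into a larger block. *Muting* replaces that block, with high probability, by a draw from a reference law. With suitable rates, the variance of the likelihood ratio is unchanged, while the correlation between two likelihood ratios changes by the exact rule

$$r\longmapsto F_B(r):=\frac{r}{B-(B-1)r}.\tag{2}$$

The fixed point $r=1$ is repelling, with slope $B\ge2$. After $k$ rounds, a correlation of $1-B^{-k}$ has fallen below $1/2$. At $B=2$, a round multiplies the horizon by a constant and uses only $O(\lceil\log_KS\rceil)$ new states.

**Contributions.** Section 3 gives the exact ranges. All results assume that $S$ exceeds a universal constant.

1. We determine the sample complexity of hidden Markov models in total variation, up to a universal constant, for $Cb^2\le M\le2^{S/b}$. The Hellinger rate is the same when $\epsilon\ge1/M$.
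2. We extend the lower bound to all longer horizons. Once $M\ge2^S$, it is at least cubic in $S$ for $K=S$, and at least of order $S^3/\log S$ for binary tokens.
3. For $p^C\le M\le2^{S/b}$, we give a known model such that testing identity to it is as expensive as learning the whole class.
4. With prompts of length $L\ge C\log^2S$ and horizon $M\le L$, we determine the final-token sample complexity of binary hidden Markov generators up to a factor $\log(1/\epsilon)$.

## 2 Setting

A hidden Markov model $\theta=(\pi,T,E)$ consists of an initial law on $S$ states, a transition matrix, and an emission matrix on $K\ge2$ tokens. Its trajectory law is

$$Q_\theta(z_{1:M})=\sum_{s_1,\dots,s_M}\pi(s_1)\prod_{t=2}^{M}T(s_{t-1},s_t)\prod_{t=1}^{M}E(s_t,z_t).\tag{3}$$

Let $\mathcal H$ be the set of these laws. The learner receives $n$ independent trajectories from an unknown $Q\in\mathcal H$. It sees every token and no hidden state. It may randomize and may output any law $\widehat Q$.

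Write $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$, so that $h^2\le\mathrm{TV}$ and $\mathrm{TV}^2\le2h^2$. Let $m_{\rm TV}(\epsilon,\delta)$ be the least $n$ for which some learner achieves $\mathrm{TV}^2(Q,\widehat Q)\le\epsilon$ with probability at least $1-\delta$, for every $Q\in\mathcal H$. Define $m_h$ in the same way with $h^2$. Then

$$m_h(\epsilon,\delta)\ge m_{\rm TV}(2\epsilon,\delta).\tag{4}$$

Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants. Throughout,

$$p=S(S+K),\qquad b=\lceil\log_KS\rceil,\qquad R=S/b,\qquad \Lambda=R\log\left(1+\frac{\log M}{R}\right).$$

Thus $R=S$ when $K\ge S$. We always have $\Lambda\le\log M$, and $\Lambda\ge(\log2)\log M$ when $M\le2^R$.

### 2.1 Hidden Markov generators as polynomial path models

A model with positive parameters defines the generator $p_\theta(a\mid x)=Q_\theta(xa)/Q_\theta(x)$. By (3), on strings of length below $t$ this is a ratio of polynomials of degree at most $2t$ in $p+S$ parameters. With prompts of length at most $L$, the bound (1) therefore applies with $D=2(L+M)$.

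For binary generators of this form, let $m_{\rm CoT}^{L,M}(\epsilon,\delta)$ be the number of prompt-trajectory pairs needed to learn the map $x\mapsto\Pr_\theta(Z_M=1\mid x)$ to mean squared error $\epsilon$ with probability $1-\delta$. The guarantee must hold for every distribution on prompts of length at most $L$. Prompts are used only in Theorem 5.

## 3 Main results

**Theorem 1 (Lower bound).** *Let $S\ge C$, $K\ge2$, $M\ge Cb^2$, and $0<\epsilon,\delta<c$. Then*

$$\min\{m_{\rm TV}(\epsilon,\delta),\,m_h(\epsilon,\delta)\}\ \ge\ c\,\frac{p\Lambda+\log(1/\delta)}{\epsilon}.$$

Standard estimators, recalled in Appendix B, match this bound up to horizon $2^R$.

**Corollary 2 (Exact rate).** *Under the conditions of Theorem 1, if $M\le2^R$, then*

$$m_{\rm TV}(\epsilon,\delta)=\Theta\left(\frac{S(S+K)\log M+\log(1/\delta)}{\epsilon}\right).$$

*The same holds for $m_h$ if also $\epsilon\ge1/M$. Proper learners attain both rates.*

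Substituting $K=S$ or $K=2$ in Theorem 1 shows that the number of trajectories can exceed the number of parameters by a polynomial factor.

**Corollary 3 (Cubic cost in the number of states).** *Let $S\ge C$, $M\ge2^S$, and $0<\epsilon,\delta<c$. For $K=S$, both sample complexities are at least*

$$\frac{c\,S^3}{\epsilon}\log\left(1+\frac{\log M}{S}\right).$$

*For $K=2$, both are at least $cS^3/(\epsilon\log S)$.*

Taking $M=2^S$ shows that any bound $O(S^{a}(\log M)^{a'})$ for binary models, at a fixed small accuracy, must have $a+a'\ge3$. The bound (1) has $a=2$ and $a'=1$. Likewise, no bound $O(S^{a}(\log\log M)^{a'})$ holds with $a<3$.

### 3.1 Identity testing

**Theorem 4 (Testing costs as much as learning).** *Let $S\ge C$, $K\ge2$, $p^C\le M\le2^R$, and $0<\epsilon<c$. There is a law $Q_\circ\in\mathcal H$ for which distinguishing*

$$Q=Q_\circ\qquad\text{from}\qquad Q\in\mathcal H,\ \ \mathrm{TV}^2(Q,Q_\circ)\ge\epsilon,$$

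*with both error probabilities at most $1/3$, takes $\Theta(p\log M/\epsilon)$ trajectories.*

Under $Q_\circ$, the trajectory consists of independent, identically distributed groups of at most $6b$ tokens.

### 3.2 Prompts and the final token

**Theorem 5 (Cost of prompt length).** *Let $K=2$, $S\ge C$, $L\ge C\log^2S$, $1\le M\le L$, and $0<\epsilon,\delta<c$. Then*

$$c\,\frac{S^2\log L+\log(1/\delta)}{\epsilon}\ \le\ m_{\rm CoT}^{L,M}(\epsilon,\delta)\ \le\ C\,\frac{S^2\log L\,\log(1/\epsilon)+\log(1/\delta)}{\epsilon}.$$

There is no upper limit on $L$. Hence hidden Markov generators of a sufficiently large fixed size are not distribution-free learnable when prompt length is unrestricted.

## 4 Why nested blocks are hard

This section constructs a family of laws on nested lists. Section 5 turns them into hidden Markov models.

Fix integers $d,k\ge1$ and a real $B\ge2$. Set

$$\tau=\frac1{6B},\qquad \eta=(48B)^{-6B},\qquad \gamma=B\eta^2,\qquad v=\frac{\gamma(1-1/B)}{1-\gamma}.$$

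Then $\eta^\tau=\tau/8$, $\gamma<1/B$, and $\gamma/2\le v\le\gamma$.

Let $N$ have law $\Pr(N=j)=\gamma(1-\gamma)^{j-1}$ for $j\ge1$. Summing the geometric series gives

$$\mathbb E(1+x)^N=1+\frac{x}{\gamma-(1-\gamma)x}\qquad\text{if }x\ge-1\text{ and }(1-\gamma)x<\gamma.\tag{5}$$

For a law $P$, let $\mathsf{Rep}(P)$ be the law of a list of $N$ independent draws from $P$. The likelihood ratio of two such list laws is the product of the likelihood ratios of the entries.

**The base family.** A block of level $0$, called a *payload*, is one of $4d$ symbols. Let $P_{0,\circ}$ be uniform, and split the symbols into $d$ groups of four. For $\phi\in(\mathbb R/2\pi\mathbb Z)^d$, let $U_{0,\phi}$ take the values

$$\sqrt{2v}\,(\cos\phi_i,\ -\cos\phi_i,\ \sin\phi_i,\ -\sin\phi_i)$$

on group $i$. This function has mean zero and absolute value below one, so $P_{0,\phi}=(1+U_{0,\phi})P_{0,\circ}$ is a probability law. Put

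$$r(\phi,\psi)=\frac1d\sum_{i=1}^d\cos(\phi_i-\psi_i).$$

**The recursion.** A block of level $j+1$ is a nonempty list of blocks of level $j$. For $0\le j<k$, define

$$P_{j+1,\circ}=\mathsf{Rep}(P_{j,\circ}),\qquad P_{j+1,\phi}=(1-\eta)P_{j+1,\circ}+\eta\,\mathsf{Rep}(P_{j,\phi}).$$

Write $1+U_{j,\phi}$ for the density of $P_{j,\phi}$ with respect to $P_{j,\circ}$. On a list $(\omega_1,\dots,\omega_N)$,

$$U_{j+1,\phi}=\eta(W-1),\qquad W=\prod_{i=1}^N\bigl(1+U_{j,\phi}(\omega_i)\bigr).\tag{6}$$

In this section, expectations and norms refer to the reference law of the relevant level.

**Lemma 6 (Correlations and moments).** *For $0\le j\le k$ and all $\phi,\psi$,*

$$\mathbb E\,U_{j,\phi}U_{j,\psi}=v\,F_{B^j}\bigl(r(\phi,\psi)\bigr),\qquad \mathbb E|U_{j,\phi}|^{2+\tau}\le\tau v.$$

*In particular, $\mathbb E\,U_{j,\phi}^2=v$ at every level.*

*Proof.* At level $0$, the identity follows from the cosine addition formula. Suppose the inner product at level $j$ is $v\rho$, where $|\rho|\le1$. By (5) and (6), the inner product at the next level is

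$$\frac{\eta^2v\rho}{\gamma-(1-\gamma)v\rho}=\frac{v\rho}{B-(B-1)\rho}=vF_B(\rho).$$

Direct substitution gives $F_B\circ F_{B^j}=F_{B^{j+1}}$, and these maps send $[-1,1]$ into itself. This proves the identity.

Put $s=2+\tau$. At level $0$,

$$\mathbb E|U_{0,\phi}|^s\le(2v)^{\tau/2}v\le(2B)^{\tau/2}\eta^\tau v\le\tau v.$$

For the induction step we use

$$(1+u)^s\le1+su+\frac{s(s-1)}2u^2+|u|^s\qquad(u\ge-1).$$

This follows by integrating the inequality $(1+u)^\tau\le1+|u|^\tau$ twice from zero. Since $s(s-1)/2\le1+2\tau$, the induction hypothesis gives

$$\mathbb E(1+U_{j,\phi})^s\le1+y,\qquad y=(1+3\tau)v.$$

Now $y\le5\gamma/4$, and

$$\frac{(1-\gamma)y}{\gamma}=\left(1+\frac1{2B}\right)\left(1-\frac1B\right)\le1-\frac1{2B}.$$

Thus (5) gives $\mathbb EW^s\le1+2By/\gamma\le3B$. Since $W\ge0$, we have $|W-1|^s\le1+W^s$. Therefore

$$\mathbb E|U_{j+1,\phi}|^s\le4B\eta^{2+\tau}=\frac{\tau\gamma}{2}\le\tau v.\qquad\square$$

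The moment bound prevents the differences between likelihood ratios from concentrating on very rare blocks. One more repetition then separates the laws in total variation. Define laws on blocks of level $k+1$ by

$$P_\circ=\mathsf{Rep}(P_{k,\circ}),\qquad P_\phi=\mathsf{Rep}\left(\tfrac12P_{k,\circ}+\tfrac12P_{k,\phi}\right).$$

Let $W_\phi=dP_\phi/dP_\circ$ and $A=B^k$.

**Lemma 7 (Separation with bounded information).** *For all $\phi,\psi$:*

1. $\mathbb E(W_\phi-1)(W_\psi-1)\le\max\{F_A(r(\phi,\psi)),0\}\le1$.
2. $\mathrm{TV}(P_\phi,P_\circ)\ge1/577$.
3. *If $r(\phi,\psi)\le1-1/A$, then $\mathrm{TV}(P_\phi,P_\psi)\ge1/577$.*

*Proof.* Put $\rho=F_A(r(\phi,\psi))$. For part 1, apply (5) with $x=v\rho/4$. The denominator is at least $3\gamma/4$, and $v\le\gamma$.

For part 2, take $U=U_{k,\phi}$ and $U'=0$. For part 3, take $U'=U_{k,\psi}$ instead. In that case $\rho\le1/2$, because $F_A(r)=r/(r+A(1-r))$. In both cases Lemma 6 gives $\|U-U'\|_2\ge\sqrt v$.

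Let $\overline U=\min\{U,1\}$ and $\overline U'=\min\{U',1\}$. Then

$$\|U-\overline U\|_2^2\le\mathbb E|U|^{2+\tau}\le v/12,$$

and the same holds for $U'$. By the triangle inequality,

$$\|\overline U-\overline U'\|_2^2\ge(1-2/\sqrt{12})^2v\ge v/6.$$

The function $u\mapsto\sqrt{1+u/2}$ is increasing, with derivative at least $1/\sqrt{24}$ on $[-1,1]$. So the squared Hellinger distance $H$ between the densities $1+U/2$ and $1+U'/2$ satisfies

$$H\ge\frac12\cdot\frac1{24}\cdot\frac v6\ge\frac\gamma{576}.$$

Hellinger affinity is multiplicative over independent draws. By (5), the squared Hellinger distance after repetition is

$$1-\mathbb E(1-H)^N=\frac{H}{\gamma+(1-\gamma)H}\ge\frac1{577}.$$

Finally, use $\mathrm{TV}\ge h^2$. $\square$

We also need to know how rarely two parameters are close. For fixed $\phi$, uniform $\psi$, and $t>0$,

$$\Pr\{r(\phi,\psi)\ge1-t\}\le(3t)^{d/2}.\tag{7}$$

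To see this, let $\xi$ be uniform on $[-\pi,\pi]$. The inequality $1-\cos\xi\ge2\xi^2/\pi^2$ gives $\mathbb Ee^{-\lambda(1-\cos\xi)}\le\sqrt{\pi/(8\lambda)}$. The exponential Markov inequality with $\lambda=1/(2t)$ then bounds the probability by $(e\pi t/4)^{d/2}$.

## 5 From nested blocks to trajectory lower bounds

### 5.1 Printing a block

Let $m$ be the power of two in $(S/16,S/8]$, and put $m'=\max\{m,2^{\lfloor\log_2K\rfloor}\}$. A payload is a pair of integers $(u,u')$ with $0\le u<m$ and $0\le u'<m'$. Thus $d=mm'/4$ and

$$p/1152\le d\le p.$$

To write an integer below $m$, split its $\log_2m$ bits into

$$\ell=\left\lceil\frac{\log_2m}{\lfloor\log_2K\rfloor}\right\rceil\le2b$$

consecutive nonempty groups, each of which fits in one token. We call these tokens its digits and write the most significant first. If $m'>m$, then $\ell=1$ and $u'$ also fits in one token.

We print a block of level $k+1$ by listing its payloads in order. Each payload is followed by a *mark* $J\in\{0,\dots,k+1\}$, the number of enclosing blocks of positive level that end there. A payload and its mark form a *cell* of $3\ell$ tokens. Under $P_\circ$ and every $P_\phi$, the marks are generated independently with

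$$\Pr(J\ge j)=\gamma^j\qquad(0\le j\le k+1),\tag{8}$$

until the first mark $k+1$ ends the block.

After that, we print independent cells with uniform payloads and marks of law (8). Keeping the first $M$ tokens defines a Markov kernel that does not depend on $\phi$. Let $Q_\circ$ and $Q_\phi$ be the images of $P_\circ$ and $P_\phi$ under this kernel.

**Lemma 8 (State count).** *If $k+2\le m$, then every mixture $(1-\alpha)Q_\circ+\alpha Q_\phi$ with $0\le\alpha\le1$ is the trajectory law of a hidden Markov model with at most $4m+6\ell(k+2)$ states.*

The model only has to remember the highest level that is currently muted. Appendix A lists its states.

### 5.2 Choosing the depth

By taking $C$ large in Theorem 1, we may assume $R\ge192$, $\log M\ge1792$, and $\sqrt M\ge12000\,b$. Choose

$$k=\min\left\{\left\lfloor\frac R{48}\right\rfloor,\left\lfloor\frac{\log M}{448}\right\rfloor\right\},\qquad B=\sqrt{\frac{\log M}{112k}}.$$

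Then $k\ge4$, $B\ge2$, $A\ge16$, and $d\ge16$. We check three properties of this choice.

**The states suffice.** We have $k+2\le R/24<m$ and $6\ell(k+2)\le S/2$. Since $4m\le S/2$, the mixtures in Lemma 8 belong to $\mathcal H$.

**The horizon suffices.** For $B\ge2$, we have $\log(1/\gamma)\le12B\log(48B)\le28B^2$. Hence

$$\gamma^{-(k+1)}\le e^{56kB^2}=\sqrt M.$$

Under each of our laws, the printed block has expected length $3\ell\gamma^{-(k+1)}\le M/2000$. It therefore fits in $M$ tokens with probability at least $1-1/2000$, and it can then be read from the trajectory.

Intersect an event attaining the total variation in Lemma 7 with the event that the block fits. Since $1/577-1/2000>10^{-3}$,

$$\mathrm{TV}(Q_\phi,Q_\circ)\ge10^{-3},\qquad \mathrm{TV}(Q_\phi,Q_\psi)\ge10^{-3}\ \text{ if }r(\phi,\psi)\le1-1/A.\tag{9}$$

**The magnification is large.** We claim that

$$\log A\ge\Lambda/1300.\tag{10}$$

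If $k=\lfloor(\log M)/448\rfloor$, then $\log A\ge(\log2)(\log M)/896\ge\Lambda/1300$. Otherwise $R/96\le k\le R/48$. In that case

$$1+\frac{\log M}R\le1+\frac73B^2\le B^4,$$

so $\Lambda\le4R\log B\le384\log A$.

### 5.3 Proof of Theorem 1

Choose parameters greedily, subject to $r(\phi,\psi)\le1-1/A$ for each distinct pair. By (7), this produces a finite set $\Phi$ with

$$|\Phi|\ge(A/3)^{d/2}\ge A^{d/4}.$$

Set $\alpha=3000\sqrt\epsilon\le1$ and $Q_\phi^\alpha=(1-\alpha)Q_\circ+\alpha Q_\phi$. By (9), the laws $Q_\phi^\alpha$ for $\phi\in\Phi$ are pairwise at least $3\sqrt\epsilon$ apart in total variation. An estimate with squared error at most $\epsilon$ therefore identifies $\phi$.

Data processing, the inequality $\mathrm{KL}\le\chi^2$, and Lemma 7 give

$$\mathrm{KL}(Q_\phi^\alpha\,\|\,Q_\circ)\le\alpha^2\,\mathbb E(W_\phi-1)^2\le\alpha^2.$$

For $\phi$ uniform on $\Phi$, the mutual information between $\phi$ and $n$ trajectories is thus at most $n\alpha^2$. If $\delta\le1/3$, Fano's inequality yields

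$$n\alpha^2\ge\frac23\log|\Phi|-\log2\ge\frac d{12}\log A.$$

With (10) and $d\ge p/1152$, this gives $n\ge cp\Lambda/\epsilon$.

For the confidence term, take two models whose first token is Bernoulli with mean $1/2\pm2\sqrt\epsilon$ and whose later tokens are zero. Their total variation distance is $4\sqrt\epsilon$, and their KL divergence is at most $C\epsilon$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-Cn\epsilon}$. Hence $n\ge c\log(1/(4\delta))/\epsilon$.

The two bounds together prove the claim for $m_{\rm TV}$. The claim for $m_h$ follows from (4). $\square$

### 5.4 Proof of Theorem 4

For the upper bound, learn $Q$ to total variation error $\sqrt\epsilon/3$ using Appendix B, and compare the estimate with $Q_\circ$.

For the lower bound, use the alternatives $Q_\phi^\alpha$, with $\phi$ uniform on the whole torus. Each is a valid alternative by (9). We may give the tester the original blocks, since it can apply the printing kernel itself.

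Let $\overline P$ be the average over $\phi$ of $((1-\alpha)P_\circ+\alpha P_\phi)^{\otimes n}$. Expanding the square of its density and using Lemma 7 gives

$$1+\chi^2(\overline P\,\|\,P_\circ^{\otimes n})\le\mathbb E_{\phi,\psi}\exp\Bigl(n\alpha^2\max\{F_A(r(\phi,\psi)),0\}\Bigr),$$

where $\phi,\psi$ are independent. Since $p^C\le M\le2^R$, (10) gives $A\ge p^4\ge\max\{d^4,81\}$ for large $C$.

Suppose $n\alpha^2\le(d\log A)/16$. On the event $r\le1-A^{-1/2}$, we have $F_A(r)\le A^{-1/2}$. The exponent is then at most

$$\frac{d\log A}{16\sqrt A}\le\frac{\log A}{16A^{1/4}}<\frac1{10}.$$

By (7), the complementary event has probability at most $(3A^{-1/2})^{d/2}\le A^{-d/8}$. There the exponential is at most $A^{d/16}$. Thus

$$\chi^2(\overline P\,\|\,P_\circ^{\otimes n})\le e^{1/10}-1+A^{-d/16}<\frac14.$$

It follows that $\mathrm{TV}(\overline P,P_\circ^{\otimes n})<1/4$. A test with both errors at most $1/3$ would require distance at least $1/3$. Hence $n\alpha^2>(d\log A)/16$, which gives $n\ge cp\log M/\epsilon$. $\square$

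## 6 Prompt lower bound and interpretation

We prove Theorem 5. The upper bound is (1) with $D=2(L+M)$, because the squared final-token error at a prompt is at most $2h^2$.

For the lower bound, the model stores $\Omega(S^2)$ integers. A prompt contains a lookup table, and conditioning on the prompt selects the row indexed by one of those integers.

**Words and prompts.** In this section, let $m$ be the largest power of two with $36m+3\le S$. A *word* is a string of $2\log_2m$ bits. Reserve four words $\mathsf y_0,\mathsf y_1,\mathsf p,\mathsf q$, where $\mathsf q$ ends in $1$. Arrange the others in pairs $(\mathsf a_i,\mathsf b_i)$, for $1\le i\le I=(m^2-4)/2$.

Let $G$ be the largest power of two at most $L^{1/6}$. Write $\mathrm{bit}_g(j)$ for the $g$th binary digit of $j$. For $i\le I$ and $1\le g\le\log_2G$, define by concatenation

$$x_{i,g}=\mathsf y_0\ \prod_{j=0}^{G-1}\left(\mathsf a_i^{\,j}\,\mathsf b_i\,\mathsf p^{\,j^2}\,\mathsf y_{\mathrm{bit}_g(j)}\right)\ \mathsf q.$$

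This prompt has at most $2G^3\log_2m\le L$ bits.

**A weighted automaton.** Fix $\beta>0$ and integers $t_1,\dots,t_I\in\{0,\dots,G-1\}$. Consider the following nine arcs, where $e\in\{0,1\}$. Unlisted words have weight zero.

| Arc | Weights |
|---|---|
| start → start | $1$ on every word except $\mathsf q$ |
| start → score | $1$ on $\mathsf y_0$ and $\mathsf y_1$ |
| score → score | $\exp(2\beta t_i)$ on $\mathsf a_i$, $\exp(-\beta t_i^2)$ on $\mathsf b_i$, $\exp(-\beta)$ on $\mathsf p$ |
| score → store$_e$ | $1$ on $\mathsf y_e$ |
| store$_e$ → store$_e$ | $1$ on every word except $\mathsf q$ |
| store$_e$ → answer$_e$ | $1$ on $\mathsf q$ |

A path of positive weight that begins at start and reads $x_{i,g}$ scores exactly one segment $j$. Its weight is

$$\exp(2\beta t_ij-\beta t_i^2-\beta j^2)=\exp\bigl(-\beta(j-t_i)^2\bigr),$$

and it ends at the answer indexed by $\mathrm{bit}_g(j)$.

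**Conversion to a generator.** Replace each arc by the word component of Appendix A, which has at most $4m$ states. Join consecutive components by edges of weight one, and give initial weight one to the first states of the arcs leaving start.

Divide all initial and transition weights by one large constant. Send the missing probability to an absorbing state that emits $0$. The last states of the two answer arcs are exceptions: they move with probability one to an absorbing state that emits $e$. This uses at most $36m+3$ states.

Each prompt ends in $1$, so no path producing it uses the state that absorbs the missing probability. All paths producing it have the same length, so rescaling preserves their relative weights. As $\beta\to\infty$, the continuation of $x_{i,g}$ therefore consists of $M$ copies of $\mathrm{bit}_g(t_i)$ with probability tending to one.

Given a sample size $n$, choose $\beta$ so that the failure probability is below $\delta/(n+1)$ on all these prompts. Each prompt has positive probability under the model. By continuity, the bound survives a small perturbation that makes all parameters positive.

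**Reduction.** The labels $\mathrm{bit}_g(t_i)$ can be chosen freely on $V=I\log_2G\ge cS^2\log L$ prompts. Given $n$ labeled prompts, repeat each label $M$ times and pass the resulting traces to the learner. This sample is within total variation $\delta$ of a true sample from the generator.

Threshold the learner's output at $1/2$. A wrong label costs at least $1/16$ in squared error. We obtain a classifier with error at most $16\epsilon$, with probability at least $1-2\delta$. For small $\epsilon$ and $\delta$, realizable learning of a class of VC dimension $V\ge2$ needs $\Omega((V+\log(1/\delta))/\epsilon)$ examples (Ehrenfeucht et al., 1989). This proves Theorem 5. $\square$

The two lower bounds have different causes. Prompts may be extremely unlikely under the model, and conditioning on them can extract many digits of a parameter with a fixed number of states. Without prompts, the difficulty must appear on the model's own typical outputs. The nested construction achieves this by spending states on separate time scales.

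## 7 Related work

**Autoregressive learning from full traces.** Hanneke et al. (2026) and Li (2026) give horizon-free bounds for deterministic generators. Doron-Arad et al. (2026) introduce the stochastic model and obtain horizon-dependent gaps between supervision models from specially designed finite classes. Our starting point is the polynomial path theorem of Dewasurendra (2026), whose lower bound concerns one-step logistic generators. The last step of Section 6 follows that paper's reduction from classification.

**Learning and testing hidden Markov models.** Abe & Warmuth (1992) prove polynomial sample bounds for probabilistic automata. The closest lower bound we know is due to Han et al. (2024). They show that predicting the next token from one stationary path of sufficiently large length $n$ has minimax KL risk of order $p\log n/n$. Their logarithm comes from coding redundancy. Redundancy is logarithmic even for independent tokens, where our problem has no horizon cost, so it does not by itself give Theorem 1.

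Gassiat & Keribin (2000) show that the likelihood ratio statistic for an extra hidden state diverges with sequence length. Huang et al. (2018) show that testing and learning can have comparable costs for two-state models with large alphabets. We know of no earlier published lower bound of order $p\log M$ for learning from independent trajectories.

**Recursive amplification.** Alternating two operations to separate distributions is familiar from the polarization lemma of Sahai & Vadhan (2003) and the coin problem of Brody & Verbin (2010). Moment recursions across levels are standard for hierarchical disordered systems (Derrida et al., 1992). A correlation map that repels from $1$ at fixed variance also appears in random deep networks (Poole et al., 2016). The composition rule for (2) is the classical one for geometric branching processes. We combine these ideas into a recursion with bounded information, a controlled higher moment, and a small finite-state realization. Section 6 uses the idea of extracting many labels from one weight, as in Bartlett et al. (1998).

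## 8 Conclusion

For hidden Markov models with many states, the factor $p\log M$ is the true statistical cost over a range of horizons that is nearly exponential in the number of states. Nested repetition and muting make the trajectory law sensitive to many digits of each parameter while keeping each trajectory weakly informative. This paper leaves two questions unanswered: whether $p\Lambda$ is the correct joint rate beyond $M=2^R$ when $K\ge S$, and whether the range for binary tokens extends to $M=2^{\Omega(S)}$.

## Reproducibility Statement

Sections 4–6 and Appendix A prove the lower bounds, using standard information inequalities and the stated VC lower bound. Appendix B derives the matching upper bounds from published results. No claim relies on computation or experiments.

## A Finite-state realization

We first describe two components and then prove Lemma 8.

### A.1 Arbitrary words

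An arbitrary law $\mu$ on pairs $(u,u')$ can be printed with at most $4m$ states.

Use one state for each nonempty prefix of the digits of $u$. It emits its last digit and extends the prefix according to the conditional probabilities under $\mu$. Each digit has at least two possible values, so there are at most $2m$ such states.

If $m'=m$, also use one state for each nonempty suffix of the digits of $u'$. It emits its first digit and then deletes that digit. The complete prefix $u$ moves to the complete suffix $u'$ with probability $\mu(u'\mid u)$. This adds at most $2m$ states. If $m'>m$, the prefix $u$ instead moves to a new state with emission law $\mu(\cdot\mid u)$. This adds $m$ states.

Section 6 uses the weighted version with $m'=m$. The edge from the complete prefix $u$ to the complete suffix $u'$ carries the weight of the word $(u,u')$, and all other edges have weight one.

### A.2 Marks below a threshold

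For $1\le j\le k+1$, a mark conditioned on $J<j$ can be printed with $3\ell$ states.

Let $Y$ have probabilities proportional to $\gamma^y$ on $\{0,\dots,m-1\}$. Its digits are independent, because $\gamma^y$ factors over the bits of $y$. By (8), $Y$ conditioned on $Y<j$ has the required law.

On this event, there is a first position at which the digits of $Y$ and $j$ differ. Label each position as *before*, *at*, or *after* that position. The pairs (position, label) form a Markov chain. Given the labels, the digits are independent, with the following laws:

- Before the first difference, the digit equals that of $j$.
- At the first difference, it has its original law conditioned to be smaller than the digit of $j$.
- After the first difference, it has its original law.

These are the emission laws of the at most $3\ell$ states.

### A.3 Proof of Lemma 8

The law $P_\phi$ can be generated as follows. Each block of level $1\le j\le k$ tosses an independent coin when it starts. It is *live* with probability $\eta$ if $j<k$, and with probability $\eta/2$ if $j=k$. Otherwise it is *muted*. A payload has law $P_{0,\phi}$ if all $k$ of these enclosing blocks are live, and is uniform otherwise.

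Define the *mode* of a cell as the highest level of a muted enclosing block, or $0$ if there is none. After the top block ends, the mode is $k+1$.

For $J\le k$, let $\nu_J$ be the law of the highest muted level among fresh coins at levels $1,\dots,J$, again with value $0$ if there is none. Let $\nu_{k+1}$ be the point mass at $k+1$. A cell with mode $j$ and mark $J$ updates the mode as follows:

- If $J<j$, the mode stays $j$.
- If $J\ge j$, every muted enclosing block ends, and the next mode has law $\nu_J$.

Coins below the highest muted level need not be stored, since they are tossed again before they can affect a payload.

Mode $0$ prints its payload with the at most $4m$ states of Section A.1. Each mode $j\ge1$ uses $2\ell$ states to print a uniform payload. It uses another $3\ell$ states to print a mark below $j$ and return to mode $j$.

For each $J\in\{0,\dots,k+1\}$, a chain of $\ell$ states prints $J$ and then draws the next mode from $\nu_J$. These chains are shared by all modes. After its payload, mode $j$ enters chain $J\ge j$ with the probability of mark $J$. With the remaining probability $1-\gamma^j$, it enters its own component for marks below $j$.

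The number of states is at most

$$4m+5\ell(k+1)+\ell(k+2)\le4m+6\ell(k+2).$$

Starting in a mode drawn from $\nu_k$ gives $Q_\phi$. Starting in mode $k+1$ gives $Q_\circ$. Mixing these initial laws gives the required mixture. $\square$

## B Matching upper bounds

These arguments are standard. They complete Corollary 2.

**Total variation.** Consider the class $\mathcal Y$ of sets $\{z:Q_\theta(z)>Q_{\theta'}(z)\}$. Membership is decided by one polynomial inequality of degree at most $2M$ in at most $4p$ parameters. A class defined by one inequality of degree $D$ in $t$ parameters has VC dimension at most $2t\log_2(8eD)$ (Goldberg & Jerrum, 1995). So $\mathcal Y$ has VC dimension $V=O(p\log(2M))$.

Let $P_n$ be the empirical law. The VC uniform deviation bound (Devroye & Lugosi, 2001) gives, with probability at least $1-\delta$,

$$\Delta:=\sup_{Y\in\mathcal Y}|P_n(Y)-Q(Y)|\le C\sqrt{\frac{V+\log(1/\delta)}n}.$$

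Choose $\widehat Q\in\mathcal H$ to minimize $\sup_{Y\in\mathcal Y}|P_n(Y)-\widehat Q(Y)|$. The total variation between two members of $\mathcal H$ is attained on $\mathcal Y$, so $\mathrm{TV}(Q,\widehat Q)\le2\Delta$. This gives the claimed bound on $m_{\rm TV}$.

**Hellinger distance.** The square root of a probability vector of length $t$ lies on the unit sphere. For $\rho\le1$, these square roots have a Euclidean $\rho$-net of size at most $(3/\rho)^t$. Apply this to $\pi$ and to every row of $T$ and $E$.

Each replaced row has Hellinger affinity at least $1-\rho^2/2$ with the original. Summing out the $2M$ hidden and observed variables in reverse order shows that the joint laws have affinity at least $(1-\rho^2/2)^{2M}$. By data processing, the trajectory laws satisfy $h^2\le M\rho^2$. Taking $\rho^2=c\epsilon/M$ gives a $c\epsilon$-cover $\mathcal N\subset\mathcal H$ with $\log|\mathcal N|=O(p\log(M/\epsilon))$.

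For every finite family $\mathcal N$, there is an estimator in $\mathcal N$ that satisfies

$$h^2(Q,\widehat Q)\le C\left(\min_{Q'\in\mathcal N}h^2(Q,Q')+\frac{\log(2|\mathcal N|/\delta)}n\right)$$

with probability at least $1-\delta$ (Birgé, 2006; Baraud & Birgé, 2018). Therefore

$$m_h(\epsilon,\delta)\le C\,\frac{p\log(M/\epsilon)+\log(1/\delta)}\epsilon.$$

When $\epsilon\ge1/M$, we have $\log(M/\epsilon)\le2\log M$.

## C Further scope and limitations

The lower bounds are worst-case statements. The models in Theorem 1 are nonstationary and contain slow time scales, so the theorem makes no claim under a uniform mixing assumption. Their zero transitions are inessential. For a fixed learner, the failure probability is lower semicontinuous in $\theta$, so a guarantee for all positive parameters extends to the whole class.

The constants are large and have not been optimized. For fixed $S$ and $K$, the quantity $\Lambda$ eventually grows only like $\log\log M$. Theorem 1 concerns the joint dependence on states and horizon, and we claim a matching upper bound only in the range of Corollary 2.

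Finally, the local degree of a hidden Markov generator grows with the length of its history. Our results show that the factor $p\log(MD)$ in (1) is necessary for this family in the stated ranges. They do not address the narrower question of whether $\log M$ is needed for finite-memory logistic generators.
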